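# Limits of uniform continuity for relative entropy distances: local Gibbs families, decomposable models and exponentially small perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winter proved a uniform continuity bound for the relative entropy distance from a convex set of states, and asked whether convexity can be dropped for exponential families such as the product states. We answer this for the hierarchical families, which consist of the Gibbs states of all Hamiltonians on $m$ systems of dimension $d$ with a prescribed pattern of interactions. Here $m$ is fixed and $d$ grows. For quantum states we determine the largest discontinuity of the distance, for every pattern, up to an additive constant. If the pattern is connected and its largest interaction involves $k$ parties, the answer is $\min\{m,2(m-k)\}\log d-O(1)$, which is the whole range of the function up to a constant.

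For classical states the distance is continuous, and we show that it obeys a Fannes-type bound exactly when the pattern is decomposable. For pair interactions along any graph we compute the multiple of $\log d$ by which such a bound fails. For the family of all $k$-body interactions, $2\le k<m$, we find the scale at which continuity sets in. A perturbation of size $2^{-cd^k}$ can move the distance across almost its whole classical range, whereas one of size $2^{-Cd^k}$ has an exponentially small effect. Estimating the distance to within a third of that range therefore takes $2^{\Theta(d^k)}$ samples.

## 1. Introduction

Asymptotic arguments in information theory need continuity in a quantitative form. For states at trace distance $\epsilon$, the values of a function should differ by at most $f(\epsilon)\log(\text{dimension})+O(1)$, where $f(\epsilon)\to0$ as $\epsilon\to0$. We call this a *Fannes-type bound*, after [2]. For the distance $D_{\mathcal C}(\rho)=\inf_{\gamma\in\mathcal C}D(\rho\|\gamma)$ from a set $\mathcal C$, the basic result is the following. Logarithms are binary, $h$ is the binary entropy, and $g(\epsilon)=(1+\epsilon)h\big(\tfrac{\epsilon}{1+\epsilon}\big)$.

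**Lemma 1** (Winter [1]). *Let $\mathcal C$ be a compact convex set of positive semidefinite matrices, one of which has full rank, and let $\kappa=\sup D_{\mathcal C}-\inf D_{\mathcal C}$. If $\frac12\|\rho-\sigma\|_1\le\epsilon$, then*
$$|D_{\mathcal C}(\rho)-D_{\mathcal C}(\sigma)|\le\epsilon\kappa+g(\epsilon).$$

We recall his argument, to show where convexity enters.

**Proof.** Assume the distance equals $\epsilon$, and write $\rho+\epsilon\tau'=\sigma+\epsilon\tau=(1+\epsilon)\xi$ with states $\tau,\tau',\xi$. Then
$$D_{\mathcal C}(\rho)+\epsilon D_{\mathcal C}(\tau')-g(\epsilon)\le(1+\epsilon)D_{\mathcal C}(\xi)\le D_{\mathcal C}(\sigma)+\epsilon D_{\mathcal C}(\tau).$$
The left inequality comes from the upper bound on the entropy of a mixture and holds for any $\mathcal C$. The right one uses the convexity of $\mathcal C$. $\square$

Likewise, the entropy of a system $A$, and the Shannon conditional entropy of a variable $A$, change by at most $\epsilon\log|A|+g(\epsilon)$ [1, Lemma 2]. We refer to both facts as the Fannes inequality. The optimal bound for the quantum conditional entropy has since been found [3].

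In a remark at the end of [1, Sec. III], Winter asks how far Lemma 1 extends to non-convex sets. His examples are exponential families, the first being the product states, for which $D_{\mathcal C}$ is the multi-information. He also points to the discontinuities discovered by Weis and Knauf [4].

The product states are the simplest of the *hierarchical families*. Take $m$ parties of dimension $d$. Let $\Delta$ be a collection of subsets of $[m]$, called *edges*, which cover $[m]$ and none of which contains another. A Hamiltonian is *$\Delta$-local* if it is a sum of terms each acting on one edge. We write $\mathcal G_\Delta$ for the set of states $e^{-H}/\operatorname{Tr}e^{-H}$ with $H$ $\Delta$-local, and $D_\Delta$ for the distance from it. It is known [5, Eqs. (3.4), (3.5)] that
$$D_\Delta(\rho)=S_{\max}(\rho)-S(\rho),\qquad S_{\max}(\rho):=\max\{S(\tau):\tau_E=\rho_E\text{ for all }E\in\Delta\}.\tag{1}$$
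So $D_\Delta$ measures the correlations that the marginals do not explain. It underlies the connected information of classical statistics [6] and the irreducible correlations of quantum states [7].

We study its modulus of continuity,
$$\omega^{\rm q}_\Delta(d,\epsilon)=\sup\big\{|D_\Delta(\rho)-D_\Delta(\sigma)|:\tfrac12\|\rho-\sigma\|_1\le\epsilon\big\},$$
and the same supremum $\omega^{\rm c}_\Delta(d,\epsilon)$ over classical states, meaning states diagonal in the product basis. For these, dephasing shows that the maximum in (1) is attained at a classical state.

Section 2 determines the largest quantum discontinuity for every $\Delta$, up to an additive constant. Section 3 treats classical states, for decomposable patterns and for graphs. Section 4 finds the scale of continuity for classical $k$-body interactions and completes the classical classification. As in [1], bounds are labelled Lemmas, their consequences Corollaries, and auxiliary constructions Propositions. The main results are Lemmas 2, 6 and 9 and Corollary 12. Throughout, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line.

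## 2. Quantum states

For pair interactions on three qubits, $D_\Delta$ is discontinuous at the GHZ state; see [5, 8]. A jump of bounded size is compatible with a Fannes-type bound, so the question is how the jump grows with $d$.

If $E$ is an edge of size $k$, subadditivity and the Araki–Lieb inequality place both entropies in (1) within $(m-k)\log d$ of $S(\rho_E)$. Hence
$$0\le D_\Delta\le\min\{m,2(m-k)\}\log d.\tag{2}$$
Call two parties *adjacent* if they lie in a common edge. Suppose the connected components $K_j$ of this graph have $m_j$ parties and largest edge size $k_j$, and put
$$J=\sum_j\min\{m_j,\,2(m_j-k_j)\}.$$

**Lemma 2.** *For every $\Delta$, every $d\ge2$ and every $0<\epsilon\le1$,*
$$J\log\frac d{6m^3}\le\omega^{\rm q}_\Delta(d,\epsilon)\le(J+2m\epsilon)\log d+(m+1)g(\epsilon).$$

Since $J=0$ exactly when the edges are disjoint, Winter's example of product states, taken over blocks of parties, is the only quantum hierarchical family with a Fannes-type bound. For connected $\Delta$, the trivial estimate from (2) is optimal up to an additive constant, however small $\epsilon$ is.

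**Proof.** By subadditivity, the maximizer in (1) is a product over the components. Writing $\Delta_j$ for the edges in $K_j$, we get
$$D_\Delta(\rho)=\sum_jD_{\Delta_j}(\rho_{K_j})+\sum_jS(\rho_{K_j})-S(\rho).$$
Apply (2) to the first sum and the Fannes inequality to the other terms. This gives the upper bound.

For the lower bound we may assume $d>6m^3$, and choose a prime $q$ with $d/(6m^2)<q\le d/(3m^2)$. Then $q>m$. We shall find a limit $\tau$ of states in $\mathcal G_\Delta$, and a state with the same edge marginals whose entropy is $S(\tau)+J\log q$. This suffices, because $D_\Delta$ vanishes on $\mathcal G_\Delta$. By taking tensor products, we may assume that $\Delta$ is connected, with largest edge size $k$ and $J>0$.

We use a polynomial code [11]. Consider the two subspaces of $\mathbb F_q^m$
$$V_X=\{(f(i))_i:\deg f<\lceil J/2\rceil\},\qquad V_Z=\{(c_if(i))_i:\deg f<\lfloor J/2\rfloor\},$$
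where $c_i=\prod_{j\ne i}(i-j)^{-1}$. They are orthogonal, since $J\le m$ and $\sum_ic_iF(i)=0$ whenever $\deg F\le m-2$. Their nonzero elements have more than $k$ nonzero entries, since $\lceil J/2\rceil\le m-k$.

The Weyl operators $X^aZ^b$ with $a\in V_X$, $b\in V_Z$ thus form an abelian group with $J$ generators. Their average $P$ is the projector onto the common fixed space and has rank $q^{m-J}$. All $k$-party marginals of $P/\operatorname{Tr}P$ are maximally mixed.

By Proposition 3 below, $\tau=(P/\operatorname{Tr}P)\otimes|0\rangle\langle0|$ is a limit of states in $\mathcal G_\Delta$. It has the same edge marginals as $q^{-m}\mathbb 1\otimes|0\rangle\langle0|$, whose entropy is larger by $J\log q$. $\square$

**Proposition 3.** *Let $\Delta$ be connected and $m\ge2$. Let $U_1,\dots,U_n$, $1\le n\le m$, be tensor products of one-party unitaries on $(\mathbb C^q)^{\otimes m}$, and let $P\ne0$ project onto their common fixed space. If $d\ge3m^2q$, one can embed $\mathbb C^q$, tensored with a clock space, in each $\mathbb C^d$ so that $(P/\operatorname{Tr}P)\otimes|0\rangle\langle0|$ is a limit of states in $\mathcal G_\Delta$. Here $|0\rangle$ is a product state of the clocks.*

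The construction is a weighted Feynman–Kitaev clock [9]. That stabilizer states can be approximated by two-body ground states with the help of ancillas was observed in [10]. Here we need ancillas of size independent of $q$, no extra parties, and an arbitrary connected pattern.

**Proof.** Fix a spanning tree of the adjacency graph, and a closed walk of length $2(m-1)$ in it that visits every party. Form a directed graph out of $n$ cycles of this length, which share only their starting node $0$. Following the walk around each cycle assigns to every node a party, its *location*. To each arc $a\to b$ attach a unitary $V_{ab}$ acting on $\mathbb C^q$ at the location of $a$, so that the product around the $l$-th cycle is $U_l$.

The clock of party $i$ has one basis vector for each node located at $i$, and an *arrow* $|{\to}j\rangle$ for each tree neighbour $j$. Its dimension is at most $3m^2$. For a node $a$, let $|a\rangle$ be the state of all clocks in which the location of $a$ shows $a$ and every other party points towards that location.

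Let $H_0$ count the tree edges that do not carry exactly one arrow, plus the parties whose state lies outside the embedded space. In a basis state of zero energy, $m-1$ parties show arrows and one shows a node. Following the arrows never reverses an edge, so it leads to that party. Hence $\ker H_0$ consists of the vectors $\sum_a\psi_a\otimes|a\rangle$.

Put $\lambda_0=1$ and $\lambda_a=\lambda>0$ for $a\neq0$. For an arc $a\to b$ with locations $i$ and $j$, define
$$M_{ab}=\lambda_bV_{ab}\otimes\langle a|_i\langle{\to}i|_j-\lambda_a\mathbb 1\otimes\langle{\to}j|_i\langle b|_j .$$
The Hamiltonian $H=H_0+\sum M_{ab}^\dagger M_{ab}$ is $\Delta$-local. The states $|a\rangle$ and $|b\rangle$ agree outside $i,j$, so a vector in $\ker H_0$ belongs to $\ker H$ exactly when $\psi_b/\lambda_b=V_{ab}\psi_a/\lambda_a$ for all arcs.

These equations require $\psi_0$ to be fixed by all $U_l$, and they determine each other $\psi_a$ as $\lambda$ times a fixed unitary applied to $\psi_0$. The projector onto $\ker H$ therefore tends to $P\otimes|0\rangle\langle0|$ as $\lambda\to0$. For each $\lambda$, its normalization is the limit of the Gibbs states of $\beta H$ as $\beta\to\infty$. $\square$

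**Remark 4.** In [1] the distance is minimized over the norm closure of the family. This agrees with $D_\Delta$ on states of full rank. Lemma 2 holds for that convention too. The proof of the upper bound carries over, and in the lower bound one mixes both constructed states with an arbitrarily small amount of the maximally mixed state.

## 3. Classical states

On classical states $D_\Delta$ is continuous for every $d$ (see [5, Sec. 1.2]), so the mechanism of Section 2 is unavailable. Since $S(p)\ge S(p_E)$, the range is also smaller:
$$0\le D_\Delta(p)\le(m-k)\log d\quad\text{if }\Delta\text{ has an edge of size }k.\tag{3}$$

We start with the patterns that behave well. One calls $\Delta$ *decomposable* if its edges can be ordered so that, for each $j>1$, the set $R_j=E_j\cap(E_1\cup\dots\cup E_{j-1})$ lies in one earlier edge. We put $R_1=\emptyset$. The next bound follows at once from the standard factorization of such models [12].

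**Lemma 5.** *If $\Delta$ is decomposable, then $\omega^{\rm c}_\Delta(d,\epsilon)\le2m\epsilon\log d+(m+1)g(\epsilon)$.*

**Proof.** The chain rule gives $S_{\max}(p)\le\sum_jS(E_j\setminus R_j|R_j)_p$. The product of the corresponding conditional distributions has the right marginals and attains this value. There are at most $m$ terms, and the Fannes inequality applies to each of them and to $S(p)$. $\square$

Corollary 12 will give the converse. First we measure the failure for pair interactions. A *block* of a graph is a maximal 2-connected subgraph or a bridge, and $|B|$ denotes its number of vertices.

**Lemma 6.** *Suppose all edges of $\Delta$ have size at most two, and let $J'=\sum_B(|B|-2)$, summed over the blocks of this graph. For $0<\epsilon\le1$,*
$$(J'-C\epsilon)\log d-m\log\tfrac1\epsilon-C\le\omega^{\rm c}_\Delta(d,\epsilon)\le(J'+C\epsilon)\log d+Cg(\epsilon).$$

For a triangle, the example is $(2X,\,X+Y,\,2Y)$, with $X,Y$ independent and uniform on a long interval of integers. The pair marginals determine the covariance matrix, which is singular, and so they confine the triple to a plane. Yet they hardly change when noise is added to each coordinate.

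To make this precise we need some notation and two propositions. For signed measures on a product set, $\xi\equiv\xi'$ means equality of the marginals on all edges. This relation is preserved by maps that act on each coordinate separately. A *face* is a subset of an edge, and $|\xi|$ is the mass of a measure $\xi\ge0$.

Let $*$ be an additional symbol. Write $u^T$ for the configuration that agrees with $u$ on $T$ and equals $*$ elsewhere. When $\delta_u=\bigotimes_i\big(\delta_*+(\delta_{u_i}-\delta_*)\big)$ is expanded, a term has vanishing edge marginals unless its difference factors lie in a face. Thus
$$\delta_u\equiv\sum_{T\text{ face}}c_T\,\delta_{u^T},\qquad c_T=\sum_{\text{faces }F\supseteq T}(-1)^{|F\setminus T|}.\tag{4}$$

**Proposition 7.** *Let $p,r$ be probability distributions, and let $e\ge0$ satisfy $|e|\le\epsilon\le1$ and $p+e\equiv(1+|e|)r$. Then*
$$\omega^{\rm c}_\Delta(d,\epsilon)\ge S(r)-S_{\max}(p)-|e|\,m\log d-1.$$

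**Proof.** Let $p^*$ attain $S_{\max}(p)$, so that $D_\Delta(p^*)=0$. The distribution $p'=(p^*+e)/(1+|e|)$ is within trace distance $\epsilon$ of $p^*$, and $p'\equiv r$. Hence $D_\Delta(p')\ge S(r)-S(p')$. Finally, $S(p')\le S(p^*)+|e|m\log d+1$. $\square$

**Proposition 8.** *Let $A$ be an $m\times s$ matrix of nonnegative integers whose rows in each edge are linearly independent. Let $\mu$ be the law of $AX$, with $X$ uniform on $\{0,\dots,N-1\}^s$. For $0<\eta<1$ there is a probability distribution $\nu$ on $\mathbb Z^m$ with*
$$S(\nu)\ge m\log(\eta N)-C_A,$$
*such that $\theta=\mu-(1-\eta)\nu$ has a nonnegative marginal on every face. The constant $C_A$ does not depend on $N$ or $\eta$.*

**Proof.** By independence of the rows, there are an integer $K\ge1$ and integer matrices $B_E$ with $A_EB_E=K\mathbb 1$ for all edges $E$. Let $b$ be the largest absolute row sum of the $B_E$, and put $\ell=\lfloor\eta N/(2s)\rfloor$.

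Take $X'$ uniform on $\{\ell,\dots,N-1-\ell\}^s$ and, independently, $Z$ uniform on $\{0,\dots,\lfloor\ell/b\rfloor\}^m$. Let $\nu$ be the law of $AX'+KZ$. Conditioning on $X'$ gives $S(\nu)\ge S(Z)\ge m\log\frac{\eta N}{2sb}$.

The marginal $\nu_E$ is the law of $A_E(X'+B_EZ_E)$. For each value of $Z$, the vector $X'+B_EZ_E$ is uniform on a sub-box of $\{0,\dots,N-1\}^s$ of relative size at least $(1-\eta/s)^s\ge1-\eta$. Hence $(1-\eta)\nu_E\le\mu_E$. $\square$

In particular, each coordinate of $\nu$ takes only values that it also takes under $\mu$.

**Proof of Lemma 6.** Order the blocks so that each meets the union of the earlier ones in at most one vertex. The argument of Lemma 5 gives
$$S_{\max}(p)=\sum_BS_{\max}(p_B)-\sum_i(n_i-1)S(p_i),$$
where $n_i$ counts the blocks containing $i$. For any edge $E$ of $B$, the difference $S_{\max}(p_B)-S(p_E)$ lies in $[0,(|B|-2)\log d]$. So $D_\Delta$ is a fixed linear combination of marginal entropies plus a function with values in $[0,J'\log d]$. This proves the upper bound.

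For the lower bound, choose an edge $\{i,j\}$ in each block, where $i$ is the vertex shared with earlier blocks if there is one. An $st$-numbering [13] assigns distinct rationals $t_l\in[0,1]$ to the vertices of the block, with $t_i=0$ and $t_j=1$, so that each vertex lies on a path from $i$ to $j$ along which $t$ increases.

We assign row vectors $a_l$ block by block. Give $j$ a new standard basis vector, and do the same for $i$ if it has no vector yet. For the other vertices of the block put $a_l=(1-t_l)a_i+t_la_j$. Isolated vertices also get new basis vectors. In total $s=m-J'$ basis vectors are used. After clearing denominators, we have a matrix $A$ as in Proposition 8. Take $N=\Theta(d)$ so that all coordinates, together with $*$, fit into the alphabet. Small $d$ is covered by the constant $C$.

Along an increasing path $i=l_0,\dots,l_n=j$, the Cauchy–Schwarz inequality gives
$$\sum_{a=1}^n\frac{(u_{l_a}-u_{l_{a-1}})^2}{t_{l_a}-t_{l_{a-1}}}-(u_j-u_i)^2\ge0,$$
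with equality exactly when $u_l=(1-t_l)u_i+t_lu_j$ on the path. Such quadratic forms are the stresses of rigidity theory [14]. The left side is $\Delta$-local and vanishes on the support of $\mu$. It therefore vanishes almost surely under any distribution with the same marginals. Under such a distribution, $s$ coordinates determine the others, so $S_{\max}(\mu)\le s\log d$.

Now integrate (4) against $\theta$ and move the terms with $c_T<0$ to the left. Since the face marginals of $\theta$ are nonnegative and have mass $\eta$, we get
$$\mu+e\equiv(1-\eta)\nu+\beta,\qquad e,\beta\ge0,\quad|e|\le C\eta.$$
By concavity, the normalized right side has entropy at least $S(\nu)-C\eta\log d$. Proposition 7, with $\eta$ a small constant multiple of $\epsilon$, completes the proof. $\square$

## 4. Small distances

The lower bound of Lemma 6 becomes empty when $\epsilon$ is of order $1/d$. This leaves room for a weaker continuity bound, with a coefficient polynomial in $d$. We now rule that out and find the correct scale.

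Let $\omega_{m,k}$ denote $\omega^{\rm c}_\Delta$ when $\Delta$ consists of all $k$-subsets of $[m]$. For this pattern we say "$k$-local" instead of "$\Delta$-local", and $\equiv$ refers to all $k$-party marginals.

**Lemma 9.** *Let $2\le k<m$. For all sufficiently large $d$,*
$$\omega_{m,k}(d,\epsilon)\ge(m-k)\log d-m\log\log d-C\qquad\text{if }\epsilon\ge2^{-cd^k},\tag{5}$$
$$\omega_{m,k}(d,\epsilon)\le2^{-d^k}\qquad\text{if }\epsilon\le2^{-Cd^k}.\tag{6}$$

By (3), the right side of (5) is asymptotically the whole classical range. The exponent $d^k$ is the order of the number of parameters of the family.

The estimate (6) is of a known kind. It is a Hoffman bound [15], and Straszak and Vishnoi [16] proved general stability results for maximum entropy distributions in terms of the facets of the marginal polytope. They also gave ill-conditioned examples on specially chosen sets of lattice points. Franks and Reichenbach [17] found examples for arrays with prescribed support and one-party marginals, with an exponent linear in $d$. De Loera and Onn [18] showed that three-way tables with given pair marginals can encode arbitrary linear programs.

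Our proof of (5) uses repeated doubling, which also appears in [17, 18]. It needs two further steps. We fit $\Theta(d^k)$ doublings into alphabets of size $d$, and we convert their output into the largest possible entropy difference.

**Proposition 10** (Gluing). *Let $k\ge2$, and let $\mathcal X=\prod\mathcal X_i$ and $\mathcal X'=\prod\mathcal X_i'$ be finite product sets with $\mathcal X_i\cap\mathcal X_i'=\{a_i\}$ for all $i$. Let $H,H'\ge0$ be $k$-local functions on them with $H(a)=H'(a)$. Then some $k$-local function on $\prod(\mathcal X_i\cup\mathcal X_i')$ extends both and is strictly positive outside $\mathcal X\cup\mathcal X'$.*

**Proof.** Let $\pi$ replace each symbol outside $\mathcal X_i$ by $a_i$, and define $\pi'$ likewise. The function $H\circ\pi+H'\circ\pi'-H(a)$ extends $H$ and $H'$. Add a large multiple of the number of pairs $(i,j)$ with $x_i\notin\mathcal X_i$ and $x_j\notin\mathcal X_j'$. $\square$

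**Proposition 11** (Amplifier). *Let $k\ge2$ and let $n$ be large. On $k+1$ parties with alphabets of size at most $n$, there are a $k$-local function $H\ge0$, a configuration $a_0$ with $H(a_0)=1$, and measures $\alpha,\beta,e\ge0$ such that*
$$\alpha+e\equiv\delta_{a_0}+\beta,\qquad H=0\text{ on }\operatorname{supp}\alpha,\qquad|\alpha|\le C,\qquad|e|\le2^{-cn^k}.$$

No nonnegative measure with the marginals of $\alpha$ can give weight to $a_0$, because its $H$-average is zero. After adding the tiny measure $e$, weight one at $a_0$ becomes possible.

**Proof.** *Step 1: one doubling.* The first three parties hold
$$x\in\mathbb Z_3,\qquad(j,\sigma)\in\mathbb Z_3\times\{0,1\},\qquad s=s_0s_1s_2\in\{000,100,010,001,111\}.$$
The other parties hold one bit each, forming $z\in\{0,1\}^{k-2}$. Let $\mathcal L$ be the set of configurations satisfying the two pair conditions $x\in\{j,j+1\}$ and $\sigma=s_j$.

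We determine the signed measures $\zeta\equiv0$ supported on $\mathcal L$. The condition is that summing over any one party gives zero. Summing over the bits, over $x$, and over $(j,\sigma)$ shows that
$$\zeta(x,(j,s_j),s,z)=\pm(-1)^{|z|}\tau_s,$$
with the plus sign for $x=j$ and the minus sign for $x=j+1$. Summing over $s$ gives $\sum_{s:s_j=\sigma}\tau_s=0$ for all $j,\sigma$. Up to scale, the only solution is
$$\tau_{000}=2,\qquad\tau_{111}=1,\qquad\tau_{100}=\tau_{010}=\tau_{001}=-1.$$
Fix this $\zeta$. By linear duality, a function on $\mathcal L$ is the restriction of a $k$-local function if and only if it is orthogonal to $\zeta$.

The *output* is $b=(0,(0,0),000,0\cdots0)$, for which $\zeta(b)=2$. The *input* is $a=(x,(1,1),111,1\cdots1)$, with $x\in\{1,2\}$ chosen so that $\zeta(a)=-1$. These two configurations differ in every coordinate.

The function equal to $2$ at $a$, to $1$ at $b$, and to $0$ on the rest of $\mathcal L$ is orthogonal to $\zeta$. Extend it to a $k$-local function, and make the extension nonnegative by adding a large multiple of the number of violated pair conditions. Separating the positive and negative parts of $\zeta$ gives
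$$\alpha_0+\delta_a\equiv2\delta_b+\beta_0,\tag{7}$$
where $\alpha_0,\beta_0\ge0$ are supported on zeros of this function.

*Step 2: a chain.* Take $T$ copies of this construction. Identify the output of copy $t$ with the input of copy $t-1$, and keep all other symbols distinct. Let $a_t$ be the input of copy $t$, and $a_0$ the output of copy $1$. Multiply the function of copy $t$ by $2^{t-1}$ and apply Proposition 10 repeatedly. This gives a $k$-local $H\ge0$ with $H(a_t)=2^t$.

Adding the relations (7) with weights $2^{-t}$ yields
$$\alpha+2^{-T}\delta_{a_T}\equiv\delta_{a_0}+\beta,\qquad|\alpha|\le|\alpha_0|,\tag{8}$$
with $H=0$ on the support of $\alpha$.

Give the symbols of $a_0$ *layer* $0$, and those introduced with copy $t$ layer $t$. Each party has at most five symbols per layer. Call a configuration *banded* if, for some $t$, it uses only layers $t-1$ and $t$. Since input and output differ in every coordinate, all configurations occurring in (8) are banded.

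*Step 3: folding.* So far the alphabets have size $\Theta(T)$. We reduce this to $O(T^{1/k})$. A quadratic penalty will exclude the spurious configurations that folding creates, much as convexity does in Behrend's construction [19].

Take a Hamiltonian path in the grid $\{0,\dots,R-1\}^k$, and append to each point a last coordinate that makes its coordinate sum zero. Between any two consecutive points insert their coordinatewise maximum. The resulting walk $v_0,\dots,v_T$ in $\mathbb Z^{k+1}$ has length $T=2(R^k-1)$ and the following properties:

- every coordinate sum is $0$ or $1$;
- each step changes exactly one coordinate, by $\pm1$;
- no point is visited more than $k+1$ times;
- each coordinate takes at most $kR$ values.

Colour the times so that distinct $t,t'$ with $\|v_t-v_{t'}\|_\infty\le4$ get different colours. A greedy colouring needs at most $(k+1)9^{k+1}$ colours.

Let $\varphi$ send the $l$-th symbol of party $i$ in layer $t$ to the triple $((v_t)_i,\text{colour}(t),l)$. The new alphabets have size at most $CR$, so we may take $R=\lfloor n/C\rfloor$. Relation (8) survives the application of $\varphi$. It remains to transport $H$.

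The *position* of a new configuration is the vector of the first entries of its triples. If $x$ uses only layers $t-1,t$, the position of $\varphi(x)$ is $v_{t-1}$ or $v_t$, because these points differ in one coordinate only. Let $\mathcal Y$ be the set of new configurations $y$ such that

- the position of $y$ has coordinate sum $0$ or $1$;
- for each $k$-set $E$ there is a banded $x$ with $y_E=\varphi(x)_E$.

This set contains the images of all banded configurations.

Let $y\in\mathcal Y$ have position $v$, and suppose $y_E=\varphi(x)_E$ with $x$ in layers $t-1,t$. The position of $\varphi(x)$ agrees with $v$ on $E$. By the condition on the sums, it differs from $v$ by at most $1$ in the remaining coordinate. So $v_{t-1}$ and $v_t$ are both within distance $2$ of $v$. Among the times whose points are that close to $v$, no colour repeats. Hence each $x_i$, $i\in E$, is determined by $y_i$ and $v$.

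Consequently, each $y\in\mathcal Y$ determines one old configuration $\hat y$ such that $x_E=\hat y_E$ whenever $x$ is banded and $\varphi(x)_E=y_E$. Taking $y=\varphi(x')$ shows in particular that $\varphi(x)_E=\varphi(x')_E$ implies $x_E=x_E'$ for banded $x,x'$.

Write $H=\sum_EH_E$. We may now define $\tilde H_E(\varphi(x)_E)=H_E(x_E)$ for banded $x$, and $\tilde H_E=0$ on all other $k$-tuples, which we call illegal. On $\mathcal Y$ we have $\sum_E\tilde H_E(y_E)=H(\hat y)\ge0$. Let $\Sigma(y)$ be the coordinate sum of the position of $y$. The function
$$\Sigma(y)\big(\Sigma(y)-1\big)+\#\{E:y_E\text{ is illegal}\}$$
is $k$-local, vanishes on $\mathcal Y$, and is at least $1$ elsewhere. Adding a large multiple of it to $\sum_E\tilde H_E$ gives a $k$-local $\tilde H\ge0$, with $\tilde H\circ\varphi=H$ on banded configurations. Together with the image of (8), this proves the proposition. $\square$

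**Proof of Lemma 9.** We begin with (5). The plan is to place the example of Proposition 8 behind a bounded number of amplifiers.

On $\{o,*\}^m$, write $o^T$ for the configuration with $o$ exactly on $T$, and put $\mathbf o=o^{[m]}$. The function
$$H_0(o^T)=\binom{|T|}{k-1}(m-|T|)$$
is a polynomial of degree $k$ in the indicators of $o$, hence $k$-local. It is positive for $k-1\le|T|<m$ and zero otherwise.

In (4) we have $c_T=1$ for $|T|=k$, and $c_T=-(m-k)$ for $|T|=k-1$. Therefore
$$\delta_{\mathbf o}+(m-k)\sum_{|T|=k-1}\delta_{o^T}+\alpha'\equiv\beta',\tag{9}$$
where $\alpha'\ge0$ lives on sets of size at most $k-2$, and $\beta'\ge0$ on sets of size at most $k$.

For each $T$ of size $k-1$, take a separate copy of Proposition 11 on the first $k+1$ parties, giving the remaining parties one symbol each. Identify its $a_0$ with $o^T$, rescale its function to match $H_0(o^T)$, and attach it by Proposition 10. We choose $n=\Theta(d)$ so that at most $d/2$ symbols per party are used altogether. A configuration of the copy attached at $o^T$ can contain $o$ only at positions in $T$.

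Substituting the amplifier relations into (9), we obtain a $k$-local $H\ge0$ and measures $\alpha,\beta,e\ge0$ with
$$\delta_{\mathbf o}+\alpha+e\equiv\beta,\qquad|\alpha|\le C,\qquad|e|\le2^{-cd^k}.\tag{10}$$
They have three further properties:

1. $H$ vanishes at $\mathbf o$ and on the support of $\alpha$.
2. Every zero of $H$ other than $\mathbf o$ contains at most $k-1$ symbols $o$.
3. Every configuration in the support of $\alpha$, $\beta$ or $e$ contains at most $k$ symbols $o$.

Next apply Proposition 8 to the Vandermonde matrix $A=(i^j)_{1\le i\le m,\,0\le j<k}$. Take $\eta=1/\log d$, and $N=\Theta(d)$ small enough that the coordinates range over at most $d/2$ integers. These integers now replace the symbol $o$ in each alphabet.

Let $\iota_u$ be the map that substitutes $u_i$ for $o$ at party $i$, and put $\xi^\theta=\sum_u\theta(u)\,\iota_u\xi$. This operation preserves $\equiv$ and sends $\delta_{\mathbf o}$ to $\theta=\mu-(1-\eta)\nu$. By property 3 and the positivity of the face marginals of $\theta$, it sends $\alpha,\beta,e$ to nonnegative measures, multiplying their masses by $\eta$. So (10) becomes
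$$\mu+\alpha^\theta+e^\theta\equiv(1-\eta)\nu+\beta^\theta.\tag{11}$$
Let $p$ be the normalization of $\mu+\alpha^\theta$, and $r$ the normalization of the right side. By concavity,
$$S(r)\ge S(\nu)-C\eta\log d\ge m\log d-m\log\log d-C.\tag{12}$$

To bound $S_{\max}(p)$, consider any nonnegative measure $\xi\equiv\mu+\alpha^\theta$. Evaluate $H$ by reading every integer as $o$. By property 1 its $\xi$-average is zero. By property 2, every configuration in the support of $\xi$ then consists entirely of integers or contains at most $k-1$ of them. The same holds for $\mu+\alpha^\theta$. Comparing the marginals on $k$-tuples of integers shows that the all-integer part $\mu'$ of $\xi$ satisfies $\mu'\equiv\mu$.

The squared Euclidean distance from the column space of $A$ is a quadratic form, hence $k$-local, and it vanishes on the support of $\mu$. So $\mu'$ is supported on that column space, where $k$ coordinates determine the rest. It has mass one and at most $d^k$ atoms, while the remainder of $\xi$ has mass $\eta|\alpha|$. Therefore
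$$S_{\max}(p)\le k\log d+\eta|\alpha|\,m\log d+1\le k\log d+C.\tag{13}$$
Proposition 7, applied to (11)–(13), gives (5).

We turn to (6). Let $M$ be the $0/1$ matrix that maps a distribution to its $k$-party marginals. Each column has $B=\binom mk$ ones, and there are $L=Bd^k$ rows. By Hadamard's inequality, all minors of $M$ have absolute value at most $B^{L/2}$.

Let $p,p'$ be within trace distance $\epsilon$, and let $p^*$ attain $S_{\max}(p)$. Choose a distribution $r\equiv p'$ that minimizes $\|r-p^*\|_1$, and put $v=r-p^*$. Consider the cone of vectors $w$ that vanish where $v$ does and satisfy $w_xv_x\ge0$ elsewhere. It contains no nonzero $w$ with $Mw=0$, since otherwise $r-tw$ would be a better choice for small $t>0$.

The vectors in this cone with $Mw=Mv$ therefore form a bounded polytope containing $v$. Each of its vertices is supported on linearly independent columns of $M$, so Cramer's rule gives
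$$\|v\|_1\le LB^{L/2}\|Mv\|_1\le\Lambda\|p-p'\|_1,\qquad\Lambda:=LB^{L/2+1}=2^{O(d^k)}.$$
Now use $S_{\max}(p')\ge S(r)$ and the Fannes inequality, and then exchange $p$ and $p'$. For $\Lambda\epsilon\le1$ this yields
$$\omega_{m,k}(d,\epsilon)\le2\Lambda\epsilon\,m\log d+2g(\Lambda\epsilon),$$
which implies (6). $\square$

We can now complete the classical classification.

**Corollary 12.** *On classical states, $D_\Delta$ obeys a Fannes-type bound if and only if $\Delta$ is decomposable. For every other $\Delta$ and all large $d$,*
$$\omega^{\rm c}_\Delta\big(d,2^{-cd^2}\big)\ge\log d-m\log\log d-C.$$

**Proof.** One direction is Lemma 5. By [20], $\Delta$ is decomposable exactly when its adjacency graph is chordal and every clique of that graph lies in an edge. So there are two cases to consider.

Suppose some clique lies in no edge, and take a minimal one, $W$, of size $k+1\ge3$. Fix all parties outside $W$ at constant values. The constraints in (1) then prescribe these constants and exactly the $k$-party marginals on $W$. Hence $\omega^{\rm c}_\Delta\ge\omega_{k+1,k}$.

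Otherwise there is an induced cycle $1,\dots,\ell$ with $\ell\ge4$. Every edge meets it in at most two vertices, and these are consecutive. Fix the other parties, and consider distributions with $x_3=\dots=x_\ell$. These equalities are enforced by the marginals, and what remains is the pair model on three variables. Hence $\omega^{\rm c}_\Delta\ge\omega_{3,2}$.

In both cases (5) applies. $\square$

Since $D_\Delta$ is often computed from data, we also record a statistical consequence.

**Corollary 13.** *Let $\Delta$ consist of all $k$-subsets of $[m]$, with $2\le k<m$. For large $d$, the worst-case number of independent samples from $p$ needed to estimate $D_\Delta(p)$ within $\frac13(m-k)\log d$, with probability at least $\frac23$, is $2^{\Theta(d^k)}$.*

**Proof.** By (5), two distributions at distance $\epsilon\le2^{-cd^k}$ have values more than twice the permitted error apart. The laws of $n$ samples from them are at distance at most $n\epsilon$, so $n\ge1/(3\epsilon)$. Conversely, $O(d^m/\epsilon^2)$ samples bring the empirical distribution within $\epsilon$ of $p$ with probability at least $\frac23$. Take $\epsilon=2^{-Cd^k}$ and use (6). $\square$

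For a decomposable pattern, by contrast, Lemma 5 shows that $O(d^m)$ samples suffice for an error of any fixed fraction of $\log d$.

## 5. Conclusions

Among hierarchical families on a fixed number of parties, a Fannes-type extension of Lemma 1 exists for quantum states only when the edges are disjoint, and for classical states only when the pattern is decomposable. In both cases the distance is already a linear combination of marginal entropies. For every other pattern the bound fails by a multiple of $\log d$. We determined this multiple for all quantum patterns, for classical graphs, and for the classical $k$-body families.

Two quantitative questions remain for general classical patterns. We do not know a formula for the multiple of $\log d$, which is at least $1$ by Corollary 12 when $\Delta$ is not decomposable. Nor do we know the power of $d$ that governs the scale of continuity. The proof of (6) works for any pattern, with $k$ the largest edge size, so for non-decomposable $\Delta$ this power lies between $2$ and $k$. In particular it equals $2$ for pair interactions on any graph containing a cycle.

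Our results do not cover exponential families that are not hierarchical, such as the thermal states of one fixed Hamiltonian, which is Winter's second example.

## References

1. A. Winter, Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints, *Commun. Math. Phys.* **347**, 291 (2016); arXiv:1507.07775.
2. M. Fannes, *Commun. Math. Phys.* **31**, 291 (1973); R. Alicki and M. Fannes, *J. Phys. A* **37**, L55 (2004).
3. M. Berta, P. Costa Rico, G. Kossmann, L. Lami and J. A. Zeiss, Sharp continuity of quantum conditional entropy, arXiv:2607.24687.
4. S. Weis and A. Knauf, Entropy distance: new quantum phenomena, *J. Math. Phys.* **53**, 102206 (2012).
5. S. Weis, A. Knauf, N. Ay and M.-J. Zhao, Maximizing the divergence from a hierarchical model of quantum states, arXiv:1406.0833.
6. S. Amari, *IEEE Trans. Inf. Theory* **47**, 1701 (2001); E. Schneidman, S. Still, M. J. Berry and W. Bialek, *Phys. Rev. Lett.* **91**, 238701 (2003).
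7. N. Linden, S. Popescu and W. K. Wootters, *Phys. Rev. Lett.* **89**, 207901 (2002); D. L. Zhou, *Phys. Rev. Lett.* **101**, 180505 (2008).
8. J. Chen et al., Discontinuity of maximum entropy inference and quantum phase transitions, *New J. Phys.* **17**, 083019 (2015).
9. A. Kitaev, A. Shen and M. Vyalyi, *Classical and Quantum Computation*, AMS (2002).
10. M. Van den Nest, K. Luttmer, W. Dür and H. J. Briegel, Graph states as ground states of many-body spin-1/2 Hamiltonians, *Phys. Rev. A* **77**, 012301 (2008).
11. D. Aharonov and M. Ben-Or, Fault-tolerant quantum computation with constant error, *Proc. STOC* (1997).
12. S. L. Lauritzen, *Graphical Models*, Oxford University Press (1996).
13. A. Lempel, S. Even and I. Cederbaum, An algorithm for planarity testing of graphs, in *Theory of Graphs*, Gordon and Breach (1967).
14. R. Connelly, Rigidity and energy, *Invent. Math.* **66**, 11 (1982).
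15. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49**, 263 (1952).
16. D. Straszak and N. K. Vishnoi, Maximum entropy distributions: bit complexity and stability, arXiv:1711.02036.
17. C. Franks and P. Reichenbach, Barriers for recent methods in geodesic optimization, arXiv:2102.06652.
18. J. A. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM J. Optim.* **17**, 806 (2006).
19. F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proc. Natl. Acad. Sci. USA* **32**, 331 (1946).
20. C. Beeri, R. Fagin, D. Maier and M. Yannakakis, On the desirability of acyclic database schemes, *J. ACM* **30**, 479 (1983).
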